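# The Mnet Method under Heavy-Tailed Errors: Optimal Signal Strength from the Sparse Riesz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Breheny, Lee, Ma and Zhang showed that the Mnet estimator equals the oracle ridge estimator with high probability. For errors with tails $\exp(-Cx^\alpha)$, $1\le\alpha\le2$, they need a penalty level and a signal of larger order than $n^{-1/2}(\log p)^{1/\alpha}$. We show that for $p\ge n$, under the sparse Riesz condition of rank $d^*$, the correct order is
$$n^{-1/2}\Big[(\log n)^{1/\alpha}+\sqrt{\log p}\,\big\{1+(\log n/d^*)^{1/\alpha-1/2}\big\}\Big].$$
The Mnet solution path attains this order with no condition on individual design entries. When $\log p\le n^{1-\zeta}$ for some $\zeta>0$, no selection method does better. For $\alpha<2$ and $d^*\gg\log n$ we find the exact constant in the penalty level. We also treat $\alpha<1$ and errors with finitely many moments, and show that the unrestricted global minimizer can need a signal of larger order than the path does.

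*Key words and phrases:* Heavy tails, minimax concave penalty, minimax lower bound, oracle property, sparse Riesz condition.

## 1. Introduction

Consider the linear model $y=X\beta^o+\varepsilon$ with a fixed $n\times p$ design, $p\ge n\ge3$, and columns scaled so that $\|x_j\|^2=n$. The Mnet method of Huang et al. (2016) adds a ridge penalty to the minimax concave penalty (MCP) of Zhang (2010). Their Theorems 1 and 2 give conditions under which the estimator has the correct signs and equals the ridge estimator fitted on the true model.

Those theorems allow error tails $\exp(-Cx^\alpha)$ with $1\le\alpha\le2$. The probability bounds in their proofs vanish only if $\sqrt n\lambda_1\gg(\log p)^{1/\alpha}$, where $\lambda_1$ is the MCP penalty level. In the nonconvex case with $\alpha<2$ there is a further factor that is polynomial in the rank of the design condition.

Sharper oracle results for concave penalties are given by Zhang and Zhang (2012), Fan, Xue and Zou (2014), Loh and Wainwright (2017), and Feng and Zhang (2019). For least squares, their probability bounds use Gaussian or sub-Gaussian errors. Work on heavier tails follows two routes.

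- A union bound over the columns costs $(\log p)^{1/\alpha}$ (Huang, Ma and Zhang (2008)), or $p^{1/q}$ under $q$ moments (Zhao and Yu (2006); Kim, Choi and Oh (2008)).
- The order $\sqrt{\log p}$ can be recovered by bounding the entries or higher moments of the predictors (Lounici (2008); Belloni, Chernozhukov and Wang (2011); Fan and Lv (2011); Kuchibhotla and Chakrabortty (2022)).

One can also truncate the errors and apply the sub-Gaussian theory, which multiplies $\sqrt{\log p}$ by a diverging factor.

We show that the sparse Riesz condition, already assumed in the nonconvex Mnet theory, itself controls heavy tails. Once its rank is large enough, the dimension and the tails contribute additively. The table gives the required order of $\sqrt n\lambda_1$ when design entries are unrestricted.

| Errors | Union bound | Truncation | This paper |
|---|---|---|---|
| Tail index $\alpha$ | $(\log p)^{1/\alpha}$ | $\sqrt{\log p}\,(\log n)^{1/\alpha-1/2}$ | $\sqrt{\log p}+(\log n)^{1/\alpha}$ |
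| $q>2$ moments | $p^{1/q}$ | $\sqrt{\log p}\;n^{1/q}$ | $\sqrt{\log p}+n^{1/q}$ |

We also determine the dependence on the rank and prove matching lower bounds. The main step counts the columns that can have large entries, by applying the pigeonhole principle to sign patterns. This idea comes from the lower bounds of Nelson and Nguyễn (2013) on the sparsity of restricted isometry matrices. We use it at all scales at once to obtain a maximal inequality, which to our knowledge is new.

Section 2 defines the estimator and states this inequality. Section 3 gives the selection results and lower bounds. Section 4 discusses their scope, and the proofs follow.

## 2. The Mnet estimator

### 2.1. Definition

Let $\rho(t)=\int_0^t(\lambda_1-x/\gamma)_+dx$. For $\lambda_1>0$, $\lambda_2\ge0$ and $\gamma>0$, the Mnet criterion is
$$M(b)=\frac1{2n}\|y-Xb\|^2+\sum_{j=1}^p\rho(|b_j|)+\frac{\lambda_2}2\|b\|^2 .$$
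Put $g(b)=X'(y-Xb)/n-\lambda_2b$. A point $b$ is *stationary* if
$$g_j(b)=\operatorname{sgn}(b_j)(\lambda_1-|b_j|/\gamma)_+\ \text{ for } b_j\ne0,\qquad |g_j(b)|\le\lambda_1\ \text{ for } b_j=0. \tag{2.1}$$
When $M$ is strictly convex, its minimizer is the only stationary point.

In general, a *path solution* is the end point $b(1)$ of a continuous curve $(\lambda(t),b(t))$, $0\le t\le1$, such that $b(0)=0$, $\lambda(t)\ge\lambda(1)=\lambda_1$, and $b(t)$ is stationary at the penalty levels $(\lambda(t),\lambda_2)$. This is the MC+ solution of Zhang (2010) for the ridge-augmented data.

Write $Z=X/\sqrt n$, $\Sigma=Z'Z$, $\mathcal O=\{j:\beta^o_j\ne0\}$, $d^o=|\mathcal O|\ge1$, and $\beta_*^o=\min_{j\in\mathcal O}|\beta_j^o|$. With $G=(\Sigma_{\mathcal O}+\lambda_2I)^{-1}$, the oracle ridge estimator $\hat\beta^o$ equals $GX_{\mathcal O}'y/n$ on $\mathcal O$ and zero elsewhere.

### 2.2. A maximal inequality

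We use the following conditions.

**(A1)** The errors are i.i.d. with mean zero and variance $\sigma^2$, and their law does not depend on $n$.

**(A2a)** $\mathrm P(|\varepsilon_1|>x)\le K\exp\{-(x/\tau)^\alpha\}$ for all $x\ge0$, where $0<\alpha\le2$.

**(A2b)** $\mathrm E|\varepsilon_1|^q<\infty$, where $q>2$.

**(A3)** $c_*\|w\|^2\le\|Zw\|^2\le c^*\|w\|^2$ whenever $\|w\|_0\le d^*$, where $0\le c_*\le1\le c^*\le d^*\le n$.

Condition (A3) is the sparse Riesz condition of Zhang and Huang (2008), except that $c_*=0$ is allowed. Every design satisfies it with $c_*=0$ and $c^*=d^*=1$. Define
$$r=d^*/c^*,\qquad \nu=1/\alpha-1/2,$$
$$\Psi(r)=(\log n)^{1/\alpha}+\sqrt{\log p}\,\Big\{1+\frac{(\log n)^\nu}{r^{\min(\nu,1/2)}}\Big\},\qquad \Psi_*=\max\big\{\sigma\sqrt{2\log p},\ \tau(\log n)^{1/\alpha}\big\}.$$
Then $\Psi(r)\le\Psi(1)\le3\sqrt{\log p}\,(\log n)^\nu\le3(\log p)^{1/\alpha}$.

**Proposition 1.** *Suppose (A1) holds. Let $a_1,\dots,a_p\in\mathbb R^n$ be fixed vectors with $\|a_j\|\le1$ and*
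$$\sum_{j\in B}(a_j'w)^2\le c^*\|w\|^2\quad\text{for all } w\in\mathbb R^n,\ |B|\le d^*. \tag{2.2}$$
*Let $S=\max_j|a_j'\varepsilon|$, and fix $\zeta>0$.*

*(i) Under (A2a), $\mathrm P\{S>C_0\Psi(r)\}\le C_0/n$, where $C_0$ depends only on $\alpha$, $K$ and $\tau$.*

*(ii) Under (A2a) with $\alpha<2$, if $c^*=O(1)$ and $d^*/(\log n)^{\max(1,2\nu)}\to\infty$, then $\mathrm P\{S>(1+\zeta)\Psi_*\}\to0$.*

*(iii) Under (A2b), $\mathrm P(S>\Psi_q)\to0$, where $C_q$ depends only on $q$ and*
$$\Psi_q=(1+\zeta)\sigma\sqrt{2\log p}+C_q\,n^{1/q}\Big\{1+\Big(\frac{\log p}{r\log n}\Big)^{1/2}\Big\}.$$

In (iii), $\Psi_q$ is of order $\sqrt{\log p}+n^{1/q}$ as soon as $r\log n\ge\min(\log p,\,n^{2/q})$.

## 3. Selection properties

Let
$$\Delta_1=\lambda_2\|\Sigma_{\mathcal O^c\mathcal O}G\beta^o_{\mathcal O}\|_\infty,\qquad \Delta_2=\lambda_2\|G\beta^o_{\mathcal O}\|_\infty,\qquad \omega=\|Z_{\mathcal O}G\|_{\rm op}.$$
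The first two quantities are ridge biases. If $c_1\le c_2$ are the extreme eigenvalues of $\Sigma_{\mathcal O}$, they are at most $\lambda_2\sqrt{c_2}\|\beta^o\|/(c_1+\lambda_2)$ and $\lambda_2\|\beta^o\|/(c_1+\lambda_2)$, the bounds used by Huang et al. (2016).

Set $\lambda_n=C_0\Psi(r)/\sqrt n$. For $0<\eta\le1$, consider the conditions
$$\eta\lambda_1\ge\Delta_1+\lambda_n,\qquad \beta_*^o\ge\gamma\lambda_1+\Delta_2+\omega\lambda_n. \tag{3.1}$$
In Theorems 1–3, $\omega^2\le1/(c_1+\lambda_2)<\gamma$, so the last term is at most $\sqrt\gamma\,\lambda_1$.

### 3.1. Convex case

Let $c_{\min}$ be the smallest eigenvalue of $\Sigma$.

**Theorem 1.** *Suppose (A1), (A2a) and (A3) hold, $c_{\min}+\lambda_2>1/\gamma$, and (3.1) holds with $\eta=1$. Then the minimizer $\hat\beta$ of $M$ satisfies*
$$\mathrm P\{\operatorname{sgn}(\hat\beta)\ne\operatorname{sgn}(\beta^o)\ \text{or}\ \hat\beta\ne\hat\beta^o\}\le2C_0/n.$$

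### 3.2. Nonconvex case

For $0<\eta<1$, let
$$\kappa_\eta=\frac{(c^*-c_*)^2}{4(1-\eta)^2(c_*+\lambda_2)(c^*+\lambda_2)}.$$

**Theorem 2.** *Suppose (A1), (A2a), (A3) and (3.1) hold, $c_*+\lambda_2>1/\gamma$, and $d^*>(1+\kappa_\eta)d^o$. Then, with probability at least $1-2C_0/n$, a path solution exists, every path solution equals $\hat\beta^o$, and $\operatorname{sgn}(\hat\beta^o)=\operatorname{sgn}(\beta^o)$. On the same event, $\hat\beta^o$ is the only stationary point, and the unique minimizer of $M$, in*
$$\mathcal B=\{b:|\mathcal O\cup\operatorname{supp}(b)|\le d^*\}.$$

For $\eta=1/2$, the sparsity requirement follows from the condition $d^o\le d^*/(c^*/c_*+1/2)$ of Zhang (2010).

**Corollary 1.** *The conclusions of Theorems 1 and 2 hold with probability tending to one in each of the following cases.*

*(i) The conditions of Proposition 1(ii) hold, and $\lambda_n$ is replaced by $(1+\zeta)\Psi_*/\sqrt n$.*

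*(ii) Condition (A2a) is replaced by (A2b), and $\lambda_n$ by $\Psi_q/\sqrt n$.*

For example, take errors with exponential tails, fixed $c_*>0$ and $c^*$, and a negligible ridge bias. Suppose $d^*\gg d^o+\log n$ and $\log p\gg(\log n)^2$. Then every fixed multiple greater than one of the Gaussian level $\sigma\sqrt{2\log p/n}$ is a valid penalty level, however large the individual entries of $X$ are.

The unrestricted global minimizer needs the larger level $\Psi(1)$. The next result combines truncation with the argument of Zhang and Zhang (2012). We include it because Theorem 5 shows that its order is sharp.

**Theorem 3.** *Suppose (A1), (A2a) and (A3) hold, and (3.1) holds with $\eta=1$. Suppose also that $\gamma\ge1$, $c_*+\lambda_2>1/\gamma$, $d^*\ge82\gamma c^*d^o$ and $\lambda_2\|\beta^o\|^2\le\gamma\lambda_1^2d^o$. There is $C_1=C_1(\alpha,K,\tau)$ such that, if $\lambda_1\ge C_1\Psi(1)/\sqrt n$, then with probability at least $1-C_1/n$ every global minimizer of $M$ equals $\hat\beta^o$ and has the correct signs.*

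### 3.3. Lower bounds

In this subsection $d^*\ge\max(2,d^o)$. Call a design *regular* if it satisfies (A3) with $c_*=1/2$ and $c^*=3/2$. Let $f_\alpha$ be the density proportional to $\exp\{-(1+x^2)^{\alpha/2}\}$, which satisfies (A2a) for every $\tau>1$. Put
$$\Psi_0=(\log n)^{1/\alpha}+\sqrt{\log p}\,\{1+(\log n/d^*)^\nu\}.$$

**Theorem 4.** *Fix $0<\zeta<1$. Suppose $n\le p\le\exp(n^{1-\zeta})$ and $d^*\log p\le c_0n$, where $c_0$ is a small absolute constant. For all large $n$ there is a regular design with the following properties.*

*(i) Let the errors have density $f_\alpha$, and let $\sqrt n\beta_*^o\le c\Psi_0$ for a small $c=c(\alpha,\zeta)>0$. Every estimator $\hat{\mathcal O}$ has $\mathrm P(\hat{\mathcal O}\ne\mathcal O)\ge1/2$ for some $\beta^o$ whose $d^o$ nonzero entries equal $\beta_*^o$.*

*(ii) Let the errors have density proportional to $(1+x^2)^{-(q'+1)/2}$, $q'>2$. Suppose an estimator is selection consistent uniformly over vectors with $d^o$ nonzero entries, each of size at least $\beta_*^o$. Then $\sqrt n\beta_*^o\ge\max\{c\sqrt{\log p},\ n^{1/q'-o(1)}\}$ for some $c=c(q')>0$.*

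For $1\le\alpha\le2$ we have $\Psi_0\asymp\Psi(r)$ on regular designs. When $d^*>7d^o/3$, Theorem 2 with $\gamma=3$, $\eta=1/2$, $\lambda_2=0$ and $\lambda_1=2\lambda_n$ gives correct selection for $\beta_*^o\ge8\lambda_n$. Hence $\Psi(r)/\sqrt n$ is the minimax order of the signal strength over regular designs, and a robust loss cannot improve it. Part (ii) shows that the exponent $1/q$ in Corollary 1 cannot be lowered.

The last theorem concerns the Mnet criterion itself.

**Theorem 5.** *(i) Suppose (A1) holds, $\log\mathrm P(|\varepsilon_1|>x)\sim-(x/\tau)^\alpha$ with $\alpha<2$, and $d^*\log p=o(n)$. There are regular designs and sets $\mathcal O$ such that, for each $\zeta>0$, with probability tending to one no tuning parameters with $\lambda_1\le(1-\zeta)\Psi_*/\sqrt n$ give a stationary point with support $\mathcal O$.*

*(ii) Let the errors have density $f_\alpha$, let $p\ge2n$ and $d^*\log p\le n^{1/3}$, and fix $\gamma\ge1$. Let the first $d^o$ entries of $\beta^o$ equal $\beta_*^o$. There are regular designs and $c=c(\alpha,\gamma)>0$ for which the following hold with probability tending to one.*

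- *(a) If $H=(\log n)^\nu\sqrt{\log p/d^*}\to\infty$ and $\sqrt n\beta_*^o\le cH$, then no $(\lambda_1,\lambda_2)$ gives a stationary point with support $\mathcal O$.*
- *(b) If $\lambda_2=0$ and $\sqrt n\beta_*^o\le c\Psi(1)$, then no $\lambda_1$ gives a global minimizer with support $\mathcal O$.*

Part (i) shows that the constant in Corollary 1(i) is exact. Part (ii)(a) and Theorem 4 show that $\Psi(r)$ remains the right order for the Mnet when $\alpha<1$. Part (ii)(b) separates the global minimizer from the path solution, since $\Psi(1)/\Psi(r)\to\infty$ when $\alpha<2$, $r\to\infty$ and $\log p/\log n\to\infty$.

## 4. Discussion

A union bound evaluates the error tail at probability $1/p$. Under a sparse Riesz condition of sufficient rank, only the tail at probability $1/n$ matters, and the dimension enters as it does for Gaussian errors. The global minimizer does not share this gain, because it can fit large errors with models whose size exceeds $d^*$.

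The lower bounds are worst-case statements over designs, in the stated ranges of $p$. For $\alpha<1$ with small rank, we have found the order for the Mnet but not the minimax order over all methods. Under (A2b), we do not claim that the dependence on $r$ is sharp.

## Proofs

The proof of Proposition 1 uses truncated exponential moments, in the manner of Fuk and Nagaev (1971), and two lemmas. Constants $c$ and $C$ may change from line to line.

Choose $T$ with $n\mathrm P(|\varepsilon_1|>T)\le1$. Let $\xi_i=\varepsilon_i1\{|\varepsilon_i|\le T\}$ and $\mu=\mathrm E\xi_1$. Since $\mathrm E\varepsilon_1=0$, the Cauchy–Schwarz inequality gives $\sqrt n|\mu|\le\sigma$. Call a pair $(v,u)$, with $0<u\le\infty$, *admissible* if
$$\log\mathrm Ee^{t\xi_1}\le|t\mu|+vt^2/2\quad\text{for } |t|\le u.$$
For such a pair, and for $\|a\|\le1$ and $L>0$,
$$\mathrm P\big(|a'\xi|>\sigma+\sqrt{2vL}+\|a\|_\infty L/u\big)\le2e^{-L}. \tag{1}$$
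Indeed, Chernoff's bound gives $\mathrm P(\pm a'\xi>\sigma+vt/2+L/t)\le e^{-L}$ for $0<t\le u/\|a\|_\infty$. Take $t=\min(\sqrt{2L/v},\,u/\|a\|_\infty)$.

Let $a_{j(l)}$ be the $l$th largest absolute entry of $a_j$, and define
$$\mathcal E_l=\{j:a_{j(l)}>(rl)^{-1/2}\},\qquad 1\le l\le n.$$

**Lemma 1.** *Under (2.2), $|\mathcal E_l|\le d^*(2n)^l$.*

*Proof.* To each $j\in\mathcal E_l$ assign the vector $w\in\{0,\pm1\}^n$ that carries the signs of the $l$ largest absolute entries of $a_j$. Then $\|w\|^2=l$ and $(a_j'w)^2>l/r$. If $d^*$ indices had the same $w$, the sum in (2.2) would exceed $d^*l/r=c^*\|w\|^2$. There are at most $(2n)^l$ possible vectors $w$. □

**Lemma 2.** *Let $\|a_j\|\le1$, let (2.2) hold, let $(v,u)$ be admissible, and let $L\ge\log n$. With probability at least $1-2pe^{-L}-3n^{-2}$,*
$$\max_{j\notin\mathcal E_1}|a_j'\xi|\le\sigma+\sqrt{2vL}+3\sqrt{\frac Lr}\,\Big(\frac{\sqrt{\log n}}u+\frac T{\sqrt{\log n}}\Big).$$

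*Proof.* Let $k=\min(n,\lceil L/\log n\rceil)$, so that $k\le2L/\log n$. For $j\notin\mathcal E_1$, let $l=l(j)$ be the largest $l\le k$ with $j\notin\mathcal E_1\cup\dots\cup\mathcal E_l$. The $l$ largest absolute entries of $a_j$ contribute to $|a_j'\xi|$ at most
$$T\sum_{i\le l}(ri)^{-1/2}\le2T\sqrt{k/r}\le3T\sqrt{L/(r\log n)}.$$
The remaining entries are at most $(rl)^{-1/2}$ in size. Apply (1) to them with $L_l=\min(L,7l\log n)$ in place of $L$. Since
$$(rl)^{-1/2}L_l\le(rl)^{-1/2}\sqrt{7lL\log n}\le3\sqrt{L\log n/r},$$
the asserted bound holds for this $j$ except with probability $2e^{-L_l}$.

It remains to add these probabilities. Indices with $L_l=L$ contribute at most $2pe^{-L}$. If $l=k$, then either $L_l=L$, or $k=n$ and no entries remain. If $l<k$, then $j\in\mathcal E_{l+1}$, and Lemma 1 gives $|\mathcal E_{l+1}|\le n(2n)^{l+1}\le n^{5l}$. The other indices therefore contribute at most $2\sum_{l\ge1}n^{5l-7l}\le3n^{-2}$. □

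**Proof of Proposition 1.** Taylor's formula gives
$$\mathrm Ee^{t\xi_1}\le1+|t\mu|+\tfrac12t^2\,\mathrm E\xi_1^2e^{|t\xi_1|}. \tag{2}$$
In particular, $(\mathrm E\xi_1^2e^{u|\xi_1|},u)$ is admissible for every finite $u$.

Under (A2a), fix $0<\delta\le1$ and set
$$T=\tau\{(1+\delta)\log n\}^{1/\alpha},\qquad \phi(x)=\frac{(|x|/\tau)^\alpha}{1+\delta},\qquad D=\mathrm E\varepsilon_1^2e^{\phi(\varepsilon_1)}.$$
Then $\phi(T)=\log n$, and $D$ is bounded in terms of $\alpha,K,\tau,\delta$. Also $\mathrm P(\xi\ne\varepsilon)\le n\mathrm P(|\varepsilon_1|>T)\le Kn^{-\delta}$, which we may assume is at most one.

For $0<x_0\le T$, the pair
$$v=D+\frac{x_0^2}{2\phi(x_0)},\qquad u=\inf_{x_0<x\le T}\frac{\phi(x)}x \tag{3}$$
is admissible, with $u=\infty$ when $x_0=T$. To see this, let $|t|\le u$ and $A=t^2x_0^2/\{4\phi(x_0)\}$. For $|x|\le x_0$, we have $|tx|\le A+\phi(x_0)x^2/x_0^2\le A+\phi(x)$, because $\alpha\le2$. For $x_0<|x|\le T$, we have $|tx|\le\phi(x)$. So the right side of (2) is at most
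$$1+|t\mu|+Dt^2e^A/2\le\exp(|t\mu|+Dt^2/2+A).$$

(i) Take $\delta=1$. The set $\mathcal E_1$ has at most $2n^2$ elements. Using (1) with $L=3\log n$ and (3) with $x_0=T$, we get
$$\max_{j\in\mathcal E_1}|a_j'\xi|\le C(\log n)^{1/\alpha}$$
except with probability $4/n$. For the other indices, use Lemma 2 with $L=2\log p$ and the following pairs.

If $\alpha\ge1$, put $s=\max(1,\log n/r)$ and $x_0=\tau s^{1/\alpha}\le T$. Then $v\le Cs^{2\nu}$ and $u\ge cs^{1/2-\nu}$. Since $\nu\le1/2$ and $r\ge1$, each of
$$\sqrt v,\qquad \sqrt{\log n/r}\,/u,\qquad T/\sqrt{r\log n}$$
is at most $Cs^\nu$.

If $\alpha<1$, put $x_0=\tau$. Then $v\le C$ and $u=\log n/T$. The last two quantities in the display both equal $T/\sqrt{r\log n}\le C(\log n)^\nu/\sqrt r$. In both cases Lemma 2 gives the bound $C\Psi(r)$.

(ii) Condition (2.2) persists when $d^*$ is reduced. We may therefore assume $d^*\le\lceil(\log n)^{2+2\nu}\rceil$, so that $|\mathcal E_1|\le n^{1+o(1)}$. Use (1) with $L=(1+\delta)\log n$ and (3) with $x_0=T$. Since $T^2/\log n\to\infty$, with probability tending to one
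$$\max_{j\in\mathcal E_1}|a_j'\xi|\le(1+o(1))\sqrt{1+\delta}\;T.$$

The rank assumption gives $\sqrt{\log n/r}=o\{\min(1,\log n/T)\}$. Choose $u\to0$ with $u\le\log n/T$ and $\sqrt{\log n/r}=o(u)$. For large $n$ we have $u|x|\le1+\phi(x)$ on $|x|\le T$. For $\alpha\le1$ this holds because $\phi(x)/|x|\ge\phi(T)/T$, and for $\alpha>1$ because $u\to0$.

Dominated convergence now gives $\mathrm E\xi_1^2e^{u|\xi_1|}\to\sigma^2$. Lemma 2 with $L=(1+\delta)\log p$ bounds the maximum over $j\notin\mathcal E_1$ by $(1+o(1))\sigma\sqrt{2(1+\delta)\log p}$. Taking $\delta$ small proves (ii).

(iii) Take $T=n^{1/q}$, so that $n\mathrm P(|\varepsilon_1|>T)\to0$, and take $u=(q-2)\log T/T$. The function $\log x/x$ decreases for $x\ge e$. Hence $x^2e^{u|x|}\le C+|x|^q$ on $|x|\le T$, and again $v=\mathrm E\xi_1^2e^{u|\xi_1|}\to\sigma^2$.

Note that $\log n/u=qT/(q-2)$. For large $n$, (1) with $L=3\log n$ bounds the maximum over $\mathcal E_1$ by $C_qT$. Lemma 2 with $L=(1+\delta)\log p$ and small $\delta$ bounds the rest by $\Psi_q$. □

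**Proof of Theorem 1.** We use the decomposition of Huang et al. (2016). Let $z=g(\hat\beta^o)$ and $R=I-Z_{\mathcal O}GZ_{\mathcal O}'$. Then $z_{\mathcal O}=0$, and
$$z_j=n^{-1/2}(RZ_j)'\varepsilon+\lambda_2\Sigma_{j\mathcal O}G\beta^o_{\mathcal O}\quad(j\notin\mathcal O),$$
$$\hat\beta^o_{\mathcal O}-\beta^o_{\mathcal O}=n^{-1/2}GZ_{\mathcal O}'\varepsilon-\lambda_2G\beta^o_{\mathcal O}.$$
The matrix $R$ is a symmetric contraction, so $\|RZ_j\|\le1$ and $\|Z_B'Rw\|^2\le c^*\|w\|^2$ for $|B|\le d^*$. The columns of $Z_{\mathcal O}G/\omega$ also have norm at most one and satisfy (2.2).

Apply Proposition 1(i) to both families, padded with zero vectors. By (3.1), the event
$$\Omega=\Big\{\|z\|_\infty\le\eta\lambda_1,\ \ \min_{j\in\mathcal O}\operatorname{sgn}(\beta_j^o)\hat\beta_j^o\ge\gamma\lambda_1\Big\}$$
has probability at least $1-2C_0/n$. On $\Omega$, the vector $\hat\beta^o$ has the correct signs and satisfies (2.1). Strict convexity gives $\hat\beta=\hat\beta^o$. □

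**Proof of Theorem 2.** The bound on $\mathrm P(\Omega)$ did not use convexity, so we work on $\Omega$. Put $\underline c=c_*+\lambda_2$ and $\bar c=c^*+\lambda_2$. On any set of at most $d^*$ coordinates, $M$ is strongly convex with modulus $\underline c-1/\gamma$. Since $\hat\beta^o$ is stationary, the assertion about $\mathcal B$ follows. As in Zhang (2010), we now show that a path cannot leave $\mathcal B$.

Let $b\in\mathcal B$ be stationary at a level $\lambda\ge\lambda_1$, and put
$$\mathcal A=\mathcal O\cup\{j:b_j\ne0\ \text{or}\ |g_j(b)|=\lambda\}.$$
Take any $B$ with $\mathcal O\cup\operatorname{supp}(b)\subseteq B\subseteq\mathcal A$ and $|B|\le d^*$. Let $h=b-\hat\beta^o$ and $w=g(b)-z=-(\Sigma+\lambda_2I)h$. As in the usual proof of the Kantorovich inequality,
$$\sum_{j\in B}(w_j+\underline ch_j)(w_j+\bar ch_j)=h_B'(c_*I-\Sigma_B)(c^*I-\Sigma_B)h_B\le0. \tag{4}$$
For $j\in B\setminus\mathcal O$, the two factors have the same sign and size at least $(1-\eta)\lambda$. This follows from (2.1), $|z_j|\le\eta\lambda$ and $\underline c>1/\gamma$. For $j\in\mathcal O$, we have $|w_j|\le\lambda$, and minimizing over $h_j$ bounds the product below by $-\lambda^2(\bar c-\underline c)^2/(4\underline c\bar c)$.

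Thus (4) gives $|B|\le(1+\kappa_\eta)d^o<d^*$. If $|\mathcal A|\ge d^*$, we could have chosen $|B|=d^*$. Hence $|\mathcal A|<d^*$.

For $j\notin\mathcal A$ we have $|g_j(b)|+|b_j|/\gamma<\lambda$. This inequality persists near $(\lambda,b)$, and at a stationary point it forces $b_j=0$. So the set of times at which a path lies in $\mathcal B$ is open. It is also closed and contains zero. Every path therefore ends in $\mathcal B$, and hence at $\hat\beta^o$.

For existence, start from $b=0$ at the level $\max(\lambda_1,\|X'y\|_\infty/n)$. From a stationary point in $\mathcal B$, continue to nearby lower levels by minimizing over vectors supported on $\mathcal A$. By strong convexity, these minimizers are Lipschitz in the level with constant $\sqrt{d^*}/(\underline c-1/\gamma)$. They are stationary because the inequalities off $\mathcal A$ are strict. The Lipschitz constant is uniform, and limits of stationary points are stationary, so the path extends to $\lambda_1$. □

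**Proof of Corollary 1.** Bound $\mathrm P(\Omega)$ using part (ii) or (iii) of Proposition 1. The rest of both proofs is unchanged. □

**Proof of Theorem 3.** Let $P_B$ be the projection onto the span of the columns in $B$. For $|B|=m$, the unit sphere of this span has a $1/2$-net with at most $5^m$ points. Apply (1) to these points with $L=m\log(5p^3)$, using (3) with $\delta=1$ and $x_0=T$. A union bound shows that, with probability at least $1-C/n$,
$$\|P_B\varepsilon\|^2\le n\ell^2|B|\ \text{ for all } B,\qquad\text{where } \ell=C\Psi(1)/\sqrt n.$$
Work on this event and on $\Omega$, and choose $C_1$ so that $\ell\le\lambda_1/4$. For every $w$,
$$\varepsilon'Xw/n\le\ell\|w\|_0^{1/2}\|Zw\|\le\|Zw\|^2/4+\ell^2\|w\|_0.$$

We next use Maurey's random rounding. Given $h$, round each coordinate with $|h_j|<2\ell$ to $0$ or $2\ell\operatorname{sgn}(h_j)$, independently and without bias. Such a coordinate has variance at most $2\ell|h_j|$ and is nonzero with probability $|h_j|/(2\ell)$. Taking expectations in the last display gives
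$$\varepsilon'Xh/n\le\|Zh\|^2/4+\sum_j\ell\min(|h_j|,2\ell).$$
Since $\rho(t)\ge\lambda_1\min(t,\gamma\lambda_1)/2$, each summand is at most $\rho(|h_j|)/2$. It is also at most $\lambda_1^2/8$.

Let $b$ be a global minimizer and $h=b-\beta^o$. The inequality $M(b)\le M(\beta^o)$ now yields
$$\tfrac14\|Zh\|^2+\tfrac12\sum_{j\notin\mathcal O}\rho(|b_j|)\le\tfrac98\gamma\lambda_1^2d^o.$$
Hence at most $9d^o$ indices outside $\mathcal O$ have $|b_j|\ge\gamma\lambda_1/2$.

If $0<|b_j|<\gamma\lambda_1/2$, then (2.1) and $|x_j'\varepsilon|/n\le\ell$ give $|Z_j'Zh|\ge\lambda_1/4$. Any $m\le d^*$ such indices satisfy $m\lambda_1^2/16\le c^*\|Zh\|^2$, so $m\le72\gamma c^*d^o<d^*$. Altogether,
$$|\mathcal O\cup\operatorname{supp}(b)|\le(10+72\gamma c^*)d^o\le d^*.$$
Strong convexity on these coordinates gives $b=\hat\beta^o$. □

**Proof of Theorem 4.** Let $n_0=\lfloor n/2\rfloor$. Take $Z$ block diagonal, with blocks $I_{n_0}$ and $W$, where $W$ has $n-n_0$ rows and $p-n_0$ columns.

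If $d^*>\log n$, obtain $W$ by normalizing the columns of a matrix with independent $N(0,1/(n-n_0))$ entries. When $d^*\log p\le c_0n$, all Gram matrices of at most $d^*$ columns of the Gaussian matrix have eigenvalues in $[4/5,6/5]$ with probability at least $1-2e^{-cn}$ (Baraniuk et al. (2008), Theorem 5.2). After normalization the design is regular.

If $d^*\le\log n$, we build $W$ from a code, as in DeVore (2007). Put
$$l=\lceil2\log p/(\zeta\log n)\rceil,\qquad k=2d^*l,\qquad Q=\lfloor n/(2k)\rfloor.$$
Then $k\le6d^*\log p/(\zeta\log n)$ and $Q\ge cn^\zeta$. The greedy Gilbert–Varshamov construction gives words in $\{1,\dots,Q\}^k$ that pairwise agree in fewer than $l$ places. For large $n$ their number is at least
$$Q^l\Big/\binom kl\ge\Big(\frac Q{2ed^*}\Big)^l\ge n^{\zeta l/2}\ge p.$$
Encode each word as a column with $k$ blocks of length $Q$, placing $k^{-1/2}$ in each block at the position of the corresponding letter, and pad with zeros. Distinct columns have inner product in $[0,1/(2d^*)]$. The design is regular by Gershgorin's theorem.

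Fix $d^o-1$ active variables in the identity block, and let $P_0$ be the resulting law of $y$. Let $P_j$ be the law when variable $j$ is added with coefficient $\beta_*^o=t/\sqrt n$. As in Wainwright (2009), we use Fano's inequality. If $N$ laws satisfy $\mathrm{KL}(P_j,P_0)\le I$, any rule identifies $j$ with average probability at most
$$(I+\log2)/\log N. \tag{5}$$
The identity block offers $N\ge n/3$ choices of $j$, and $W$ offers $N\ge p/2$.

(i) Let $U(x)=(1+x^2)^{\alpha/2}$. By concavity,
$$\tfrac12\{U(x+s)+U(x-s)\}\le(1+x^2+s^2)^{\alpha/2}\le U(x)+\min(s^2,|s|^\alpha).$$
Since $f_\alpha$ is symmetric, a shift by $s$ has divergence at most $\min(s^2,|s|^\alpha)$. Thus $\mathrm{KL}(P_j,P_0)$ is at most $t^2$ for every column, at most $t^\alpha$ for an identity column, and at most $k^{1-\alpha/2}t^\alpha$ for a code column.

If all error probabilities are below $1/2$, then (5) forces $t\ge c\sqrt{\log p}$ and $t\ge c(\log n)^{1/\alpha}$. When $d^*\le\log n$, it also forces
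$$t\ge c(\log p)^{1/\alpha}k^{-\nu}\ge c\sqrt{\log p}\,(\log n/d^*)^\nu.$$
These three bounds give $t\ge c\Psi_0$.

(ii) The log density is even and has a bounded second derivative, so $\mathrm{KL}(P_j,P_0)\le Ct^2$. By (5), consistency forces $t\ge c\sqrt{\log p}$.

In the identity block, now draw the added coefficient uniformly from $[\beta_*^o,2\beta_*^o]$. The affected observation has density at most $1/t$ and second moment at most $\sigma^2+4t^2$. Jensen's inequality gives
$$\mathrm{KL}(P_j,P_0)\le-\log t+\tfrac{q'+1}2\log(1+\sigma^2+4t^2)+C\le q'\log t+C.$$
By (5), consistency forces $q'\log t\ge(1-o(1))\log n$. □

**Proof of Theorem 5.** In both constructions, the true columns are coordinate vectors orthogonal to all other columns. A stationary point with support $\mathcal O$ therefore requires
$$\sqrt n\lambda_1\ge\max_{j\notin\mathcal O}|Z_j'\varepsilon|. \tag{6}$$

(i) Use the block design above with Gaussian $W$, and place $\mathcal O$ in the identity block. The unused identity columns make the right side of (6) at least $(1-o_P(1))\tau(\log n)^{1/\alpha}$.

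Write the columns of $W$ as $\Gamma_j/\|\Gamma_j\|$ with standard Gaussian $\Gamma_j$, and let $\tilde\varepsilon$ be the errors in the rows of $W$. Given $\tilde\varepsilon\ne0$, the variables $\Gamma_j'\tilde\varepsilon/\|\tilde\varepsilon\|$ are independent $N(0,1)$. In probability, $\|\tilde\varepsilon\|^2/(n-n_0)\to\sigma^2$, and $\max_j\|\Gamma_j\|^2/(n-n_0)\to1$ because $\log p=o(n)$.

So the right side of (6) is also at least $(1-o_P(1))\sigma\sqrt{2\log p}$, under the joint law of $W$ and $\varepsilon$. By Fubini's theorem and Markov's inequality, the same holds along a fixed sequence of regular designs.

(ii) Put
$$m=\lceil65(d^*)^2\log p\rceil,\qquad l=\lfloor\log(p/2)/\log n\rfloor,\qquad \theta^2=1/(4d^*).$$
Then $l\ge\log p/(4\log n)$. Split the rows into consecutive groups $R_0,R_1,R_2$, with $|R_0|=d^o$ and $|R_1|=m$. The first $d^o+m$ columns of $Z$ are the coordinate vectors of $R_0\cup R_1$. The remaining columns, at least $p/2$ in number, are
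$$Z_j=\sqrt{1-\theta^2}\,w_j+\theta u_j.$$

Here the $w_j$ are supported on $R_1$, have entries $\pm m^{-1/2}$ there, and have pairwise inner products at most $1/(4d^*)$ in size. Such vectors exist by Hoeffding's inequality and a union bound. The $u_j$ are normalized indicators of $l$-subsets of $R_2$. Since $n^l\le p/2$, we can let every such subset occur. Distinct columns have inner product at most $1/(2d^*)$ in size, so the design is regular.

Let $t_n=\{(\log n)/5\}^{1/\alpha}$. Then $\mathrm P(\varepsilon_1>t_n)=n^{-1/5+o(1)}$, while $ml=O(n^{2/3})$. With probability tending to one, $R_2$ contains $m$ disjoint $l$-subsets on which all errors exceed $t_n$.

For any stationary point with $b_1\ne0$, (2.1) and $\gamma\ge1$ give
$$|\beta_*^o+\varepsilon_1/\sqrt n|=(1+\lambda_2)|b_1|+(\lambda_1-|b_1|/\gamma)_+\ge\lambda_1. \tag{7}$$

For (a), let $J$ index a column attached to one of these subsets, chosen using only the errors in $R_2$. By independence, $w_J'\varepsilon=O_P(1)$. So (6) requires
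$$\sqrt n\lambda_1\ge\theta\sqrt l\,t_n-O_P(1)\ge c'H-O_P(1)$$
for some $c'=c'(\alpha)>0$. This contradicts (7) when $c<c'$.

For (b), let $b$ have support $\mathcal O$. Add the $m$ coordinate columns of $R_1$ and the $m$ columns attached to the disjoint subsets. The span of these $2m$ columns contains the $m$ corresponding orthonormal vectors $u_j$. Fitting them lowers the squared-error term of $M$ by at least $mlt_n^2/(2n)$, and raises the penalty by at most $m\gamma\lambda_1^2$.

Global optimality of $b$ therefore requires
$$\sqrt n\lambda_1\ge t_n\sqrt{l/(2\gamma)}\ge c'\Psi(1)$$
for some $c'=c'(\alpha,\gamma)>0$. This again contradicts (7) when $c<c'$. □
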